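# How Much Must a Robo-Advisor Ask? Questions, Interactions and Regret in a Black–Scholes Market

Claude

*Autonomous unpublished manuscript*

## Abstract

A robo-advisor learns its client's preferences by asking questions, and the client would like to answer few of them, on few occasions. We determine the optimal trade-off, over all interaction protocols, in a Black–Scholes market with a fixed horizon. The client has a fixed, unknown utility function whose relative risk aversion lies between two known positive bounds, and she answers without error. Let $L=\log(1/\varepsilon)$, with $\varepsilon$ small. With $k$ interaction sessions, the number of yes/no questions needed to guarantee a relative certainty-equivalent loss of at most $\varepsilon$ is, up to constant factors and uniformly in $k$,

$$L^3+\min(k,L)\,L^{a(1-1/k)}\,\varepsilon^{-1/(2k)}.$$

Here $a=2$ if each session is scheduled at the previous one, and $a=3/2$ if sessions may be triggered by the market. A one-time questionnaire thus needs order $\varepsilon^{-1/2}$ questions, whereas repeated interaction needs only order $L^3$. If the client can only compare lotteries, the number is $\varepsilon^{-1/(5(1-(3/5)^k))+o(1)}$ for each fixed $k$, and $\varepsilon^{-1/5+o(1)}$ with unlimited sessions.

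## 1 Introduction

Robo-advisors promise a portfolio suited to the individual client, together with freedom from having to manage it. The two promises compete, because a portfolio can reflect only what the client has taken the time to communicate. A common compromise is a single questionnaire, completed when the account is opened.

Capponi et al. [2019] proposed that the client and the robo-advisor should keep interacting until the investment horizon, and identified the resulting trade-off between personalization and delegation. They summarize the client by one risk aversion parameter, let it follow a random walk, and evaluate the regret of given updating rules. Their work raises a more basic question. Among all ways of questioning a client and investing on her behalf, how much communication does a given degree of personalization require, and how much is saved by spreading it over time?

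We answer this question for expected utility clients in a Black–Scholes market. Our framework departs from theirs in two respects. First, the client's utility function is arbitrary, subject to known upper and lower bounds on relative risk aversion. Second, it does not change. The client's effective risk aversion still moves with the market in a way the robo-advisor cannot observe, but everything about her could in principle be asked on the first day. Any gain from interaction is therefore due to the timing of the questions alone. Throughout, answers are error-free and guarantees must hold for every client.

Our first result determines the least number of yes/no questions up to constant factors, simultaneously for all small regret levels $\varepsilon$ and all numbers of sessions. The gain from interaction is exponential. One session requires order $\varepsilon^{-1/2}$ questions. A second session reduces this to its square root, up to logarithms. With enough sessions, order $\log^3(1/\varepsilon)$ questions are necessary and sufficient. The result also identifies the saving from letting market movements trigger a session.

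The protocols attaining these bounds ask the client about her desired wealth in hypothetical market scenarios, which requires financial sophistication. Our second result concerns a client who can only say which of two lotteries she prefers. We find the exact exponent for every number of sessions. Interaction remains valuable, but its benefit saturates: the exponent falls from $1/2$ to $1/5$ and no further.

The methodological difficulty lies in the lower bounds. The robo-advisor never needs to learn the utility function. It needs the right portfolio only along the realized market path, and it can choose its questions as that path unfolds. We must therefore measure how much information a solution of the heat equation carries along a single Brownian trajectory, and how much of it must be acquired before each period without contact.

Section 2 discusses related work and Section 3 presents the model. Section 4 treats general questions, Section 5 treats lottery comparisons, and Section 6 concludes. Appendix A contains technical lemmas, and Appendices B and C contain the proofs of the two theorems.

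## 2 Literature Review

The timing of client interaction is studied by Capponi et al. [2019], and by Capponi et al. [2022], who add behavioral biases in the client's reports. Liang et al. [2023] derive interaction schedules for predictable forward preferences in a binomial market. In these models an interaction transmits the client's current preferences, possibly with a bias, and the length of the message is not counted. Alsabah et al. [2021], Cheng et al. [2023] and Wang and Wong [2026] study how to learn risk preferences from portfolio choices, questions and scores.

Balter and Schweizer [2021] give tight bounds on the welfare loss from serving power utility investors with a finite menu. This is a one-time interaction with a one-parameter family of clients. Nonparametric elicitation by lottery comparisons is developed by Armbruster and Delage [2015], and applied to robo-advising by Chen and Liu [2024]. Chen et al. [2026] recover a concave Lipschitz utility function within $O(\log N/N)$, in the supremum norm, from $N$ comparisons. We are not aware of earlier matching bounds on the questions and sessions needed during a dynamic investment.

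Several of our ideas come from other fields. The one-session case of our first theorem is essentially the entropy estimate for Lipschitz functions of Kolmogorov and Tikhomirov [1959]. Our protocols also use their ways of encoding Lipschitz and analytic functions. Trade-offs between rounds and bits are classical in communication complexity (Nisan and Wigderson [1993]). In economics, Nisan and Segal [2006] and Kos [2011] count the communication needed to allocate goods, and Nisan and Segal [2004] show that restricting the form of the questions can be exponentially costly. Our lottery protocol combines approximation with random sampling, as in Bakhvalov [1959]. The matching lower bound rests on the difficulty of estimating a squared norm from partial information, which also underlies the gap-Hamming problem (Chakrabarti and Regev [2012]).

## 3 Model

We describe in turn (i) the market, (ii) the client, (iii) the interaction, and (iv) the measure of regret.

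### 3.1 Market Dynamics

The horizon and the initial wealth equal one, and all prices are discounted. The risky asset satisfies $dS_t=\sigma S_t\,dB_t$, where $\sigma>0$, $B_t=W_t+\lambda t$, $\lambda>0$, and $W$ is a Brownian motion under $\mathbb P$. The process $B$ is a Brownian motion under the measure $\mathbb Q$ given by $d\mathbb Q/d\mathbb P=e^{-\lambda B_1+\lambda^2/2}$. The filtration $(\mathcal F_t)$ is the augmented filtration generated by $B$ and an independent random variable, known at time zero, with which the robo-advisor may randomize.

A strategy is a progressively measurable *exposure* $\pi$ with $\int_0^1\pi_t^2dt<\infty$ almost surely. The proportion of wealth in the risky asset is $\pi_t/\sigma$, so that

$$dX_t=X_t\pi_t\,dB_t,\qquad X_0=1.$$

We write $\varphi_\tau$ for the $\mathcal N(0,\tau)$ density, $\Phi$ for the standard normal distribution function, and $P_\tau f=\varphi_\tau*f$.

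### 3.2 The Client's Risk Preferences

Fix $0<\gamma_-<\gamma_+<\infty$. The robo-advisor knows only that the client's utility of terminal wealth belongs to

$$\mathcal U=\{U\in C^2(0,\infty):\ U'>0,\ \ \gamma_-\le -xU''(x)/U'(x)\le\gamma_+\}.$$

Put $\alpha=\lambda/\gamma_+$ and $\beta=\lambda/\gamma_-$. By the martingale method (Karatzas et al. [1987], Cox and Huang [1989]), the optimal terminal wealth is $F(B_1)$, where $U'(F(x))$ is proportional to $e^{-\lambda x}$. The function $F$ satisfies

$$P_1F(0)=1,\qquad \alpha\le(\log F)'\le\beta. \tag{3.1}$$

Conversely, every positive $C^1$ function satisfying (3.1) is optimal for some $U\in\mathcal U$, obtained by setting $U'(F(x))=e^{-\lambda x}$. The optimal wealth and exposure are

$$V_t=v(t,B_t),\qquad \pi_t^*=(v_x/v)(t,B_t)\in[\alpha,\beta],\qquad v(t,\cdot):=P_{1-t}F.$$

The client's effective risk aversion at time $t$ is $\lambda/\pi_t^*$. This process plays the role of the unobserved risk aversion in Capponi et al. [2019].

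### 3.3 Interaction Protocols

A *question* asks whether $U$ belongs to a specified subset of $\mathcal U$. A *protocol* with $k$ sessions and $N$ questions specifies, for each answer string $w\in\{0,1\}^N$:

- stopping times $0=T_1^w\le\dots\le T_k^w\le1$, at which the sessions take place;
- the questions asked at these sessions, at most $N$ in total, chosen using the market information then available;
- a strategy $\pi^w$, with wealth $X^w$.

Everything the robo-advisor does before hearing the $n$-th answer, including the timing and content of the $n$-th question, depends on $w$ only through $w_1,\dots,w_{n-1}$. All objects are assumed measurable. The client's truthful answers, padded with zeros, determine the realized sessions and the realized wealth $X$.

We call a general protocol *triggered*, since market events may prompt a session. It is *scheduled* if $T_{m+1}^w$ is $\mathcal F_{T_m^w}$-measurable for all $m$ and $w$. The updating rules of Capponi et al. [2019] are scheduled in this sense, and Capponi et al. [2022] allow general stopping times.

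### 3.4 Portfolio Regret

Regret is the relative loss of certainty equivalent, compared with an advisor who knows $U$:

$$\mathcal R=1-\frac{U^{-1}(\mathbb E^{\mathbb P}U(X_1))}{U^{-1}(\mathbb E^{\mathbb P}U(V_1))},$$

with $U^{-1}(-\infty)=0$. Let $N^{\rm sch}(\varepsilon,k)$ and $N^{\rm trig}(\varepsilon,k)$ be the least $N$ for which a scheduled, respectively triggered, protocol with $k$ sessions achieves $\mathcal R\le\varepsilon$ for every $U\in\mathcal U$. The value $k=\infty$ allows any finite number of sessions.

Throughout, $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that depend only on $\lambda,\gamma_-,\gamma_+$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## 4 Optimal Client/Robo-Advisor Interaction

**Theorem 4.1.** *There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $k\in\{1,2,\dots,\infty\}$,*

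$$N^{\rm sch}(\varepsilon,k)\asymp L^3+\min(k,L)\,L^{2(1-1/k)}\,\varepsilon^{-1/(2k)},$$

$$N^{\rm trig}(\varepsilon,k)\asymp L^3+\min(k,L)\,L^{\frac32(1-1/k)}\,\varepsilon^{-1/(2k)}.$$

**Corollary 4.2.**

*(a) For large $N$, the least regret that can be guaranteed with $N$ questions is of order $N^{-2}$ if they are all asked at the outset. It lies between $e^{-CN^{1/3}}$ and $e^{-cN^{1/3}}$ if they may be asked at any time.*

*(b) Scheduled protocols can achieve regret $\varepsilon$ with $O(L^3)$ questions if and only if $L/k$ stays bounded as $\varepsilon\to0$. Triggered protocols can do so with $\lceil L/\log L\rceil$ sessions, but not with any fixed fraction, less than one, of that number.*

The financial intuition is as follows. When the time remaining is $\delta^2$, the optimal portfolio depends on $F$ only through an average over a window of width about $\delta$ around the current market level. Finer features of the client's preferences matter later, and by then the market has made most wealth levels irrelevant. A one-time questionnaire must resolve all likely wealth levels to precision $\sqrt\varepsilon$. An interactive robo-advisor can wait to see which levels matter. Each session then refines the resolution by a factor of about $\varepsilon^{-1/(2k)}$, and the time remaining at successive sessions decreases geometrically.

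The two formulas differ because a scheduled protocol must prepare for unusually large market moves before the next session. A triggered protocol can contact the client when such a move occurs.

**Remark 4.3.** The upper bounds use only threshold questions about the ratio of the client's optimal wealth in two market scenarios. The scheduled bound is attained on a calendar fixed in advance. The lower bounds allow arbitrary questions, leverage and short selling.

## 5 Interaction Through Lottery Comparisons

A client may know her preferences without knowing what they imply for dynamic investment. We now allow only questions of the form "is $\mathbb E\,U(\xi)\ge\mathbb E\,U(\xi')$?", where $\xi$ and $\xi'$ are lotteries with finitely many positive outcomes. Let $N^{\rm lot}(\varepsilon,k)$ be the corresponding least number of questions.

**Theorem 5.1.** *For each fixed $k\in\{1,2,\dots,\infty\}$, and for scheduled as well as triggered protocols,*

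$$\lim_{\varepsilon\to0}\frac{\log N^{\rm lot}(\varepsilon,k)}{\log(1/\varepsilon)}=\frac1{5\,(1-(3/5)^k)}.$$

*For $k=\infty$, the exponent $1/5$ is attained with $O(L)$ scheduled sessions.*

| Sessions | 1 | 2 | 3 | Unlimited |
|---|---|---|---|---|
| Arbitrary questions | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/6}$ | $L^3$ |
| Lottery comparisons | $\varepsilon^{-1/2}$ | $\varepsilon^{-5/16}$ | $\varepsilon^{-25/98}$ | $\varepsilon^{-1/5}$ |

*Table 1: Questions needed for regret $\varepsilon$. Powers of $\varepsilon$ are shown up to factors $\varepsilon^{o(1)}$.*

The client's sophistication does not affect the exponent of a one-time questionnaire, but it matters as soon as there is a second session. A lottery comparison tests a linear inequality in $U$, whereas optimal wealth is nonlinear in $U$. Small variations in risk aversion therefore have a second-order effect on today's portfolio that does not average out. The proof shows that comparisons estimate this effect essentially no better than random sampling does.

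## 6 Conclusions and Future Extensions

We have characterized the communication needed to personalize a dynamic portfolio in a Black–Scholes market. Repeated interaction is valuable even for a client whose utility never changes. Its value is exponential if she can describe her desired wealth in market scenarios, and polynomial if she can only compare lotteries.

The results are asymptotic, and we have not optimized the constants. The upper bounds rely on exact answers, and the lottery protocol uses randomization and lotteries with many outcomes. Noisy answers, drifting utility functions and incomplete markets are not covered, and are natural directions for further work.

## A Technical Lemmas

In the appendices $\varepsilon$ is sufficiently small. Probabilities, expectations and the norms $\|\cdot\|_p$ of random variables refer to $\mathbb Q$ unless stated otherwise. We use three published results.

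- **Trapezoidal rule** (Trefethen and Weideman [2014], Theorem 5.1). Let $f$ be analytic in $|\operatorname{Im}z|<A$, tend to zero uniformly at infinity there, and satisfy $\int|f(x+iy)|dx\le M$ for $|y|<A$. Then $|h\sum_nf(nh)-\int f|\le2M/(e^{2\pi A/h}-1)$.
- **Two-constants theorem** (Ransford [1995], Section 4.3). Let $f$ be analytic and bounded by $M_2$ in a plane domain with nonpolar boundary. Suppose that $\limsup|f|\le M_1$ on a boundary set whose harmonic measure at $z$ is $\varpi$. Then $|f(z)|\le M_1^{\varpi}M_2^{1-\varpi}$.
- **Gaussian anticoncentration** (Carbery and Wright [2001], Theorem 8). If $p$ is a polynomial of degree at most two in a Gaussian vector and $\mathbb Ep^2>0$, then $\Pr(|p|\le x(\mathbb Ep^2)^{1/2})\le C\sqrt x$ for $x>0$, with $C$ absolute.

Lemma A.1 relates regret to the error in tracking the optimal wealth.

**Lemma A.1.**

*(a) If $\mathcal R\le\varepsilon$, there is a continuous $\mathbb Q$-supermartingale $\Xi$ with $|X_t-V_t|\le\Xi_t$ and $\mathbb E\,\Xi_0\le C\sqrt\varepsilon$.*

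*(b) If $\pi$ takes values in $[\alpha,\beta]$, then $\mathcal R\le C\|\log(X_1/V_1)\|_4^2$. Moreover, for every stopping time $T\le1$,*

$$\|\log(X_T/V_T)\|_4^2\le C\Big\|\int_0^T(\pi_t-\pi_t^*)^2dt\Big\|_2.$$

*Proof.* By (3.1), $c\le F(0)\le C$. Scale $U$ so that $U'(V_1)=d\mathbb Q/d\mathbb P$. Then $U'(F(0))=e^{\lambda^2/2}$, so $U'$ is bounded above and away from zero on compact subsets of $(0,\infty)$, uniformly over clients. The optimal certainty equivalent lies in $[1,C]$, by comparison with cash and Jensen's inequality. Hence the utility gap $G=\mathbb E^{\mathbb P}[U(V_1)-U(X_1)]$ satisfies $G\ge c\mathcal R$, and also $G\le C\mathcal R$ when $\mathcal R\le1/2$.

With $z=X_1/V_1$, we have the identity

$$G=\mathbb E[V_1D]+(1-\mathbb EX_1),\qquad D:=\int_1^z\Big(1-\frac{U'(sV_1)}{U'(V_1)}\Big)ds.$$

The term $1-\mathbb EX_1$ is nonnegative because $X$ is a supermartingale. The ratio in the integrand lies between $s^{-\gamma_-}$ and $s^{-\gamma_+}$, so

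$$c\min(|z-1|^2,|z-1|)\le D\le C(\log z)^2e^{(1+\gamma_+)|\log z|}.$$

For (a), the lower bound on $D$, the Cauchy–Schwarz inequality and $\mathbb EV_1=1$ give $\mathbb E|X_1-V_1|\le C(G+\sqrt G)\le C\sqrt\varepsilon$. We may therefore take

$$\Xi_t=\mathbb E\big[|X_1-V_1|\,\big|\,\mathcal F_t\big]+X_t-\mathbb E[X_1|\mathcal F_t].$$

For (b), $X$ is a martingale, and each positive or negative moment of $X_1$ and $V_1$ is bounded. The upper bound on $D$ and the Cauchy–Schwarz inequality give the first claim. The second follows from the Burkholder–Davis–Gundy inequality and

$$\log(X_T/V_T)=\int_0^T(\pi-\pi^*)\,dB-\frac12\int_0^T(\pi-\pi^*)(\pi+\pi^*)\,dt.\qquad\square$$

Lemma A.2 shows that finitely many scenarios determine the optimal exposure on a region before the horizon. Let $\delta_j=2^{-j}$ and $t_j=1-\delta_j^2$.

**Lemma A.2.** *Let $j\ge0$ and let $I$ be a bounded interval. There is a set of at most $C(L+\sqrt L\,|I|/\delta_j)$ points, within distance $4\delta_j\sqrt L$ of $I$ and independent of the client, with the following property. If the values of $v(t_{j+2},\cdot)$ at these points are known up to a common factor and relative errors at most $\eta\le1/4$, then $v_x/v$ can be computed on $[t_j,t_{j+1}]\times I$ with error at most $C(\eta+\varepsilon^3)/\delta_j$.*

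*Proof.* Write $\delta=\delta_j$, $f=v(t_{j+2},\cdot)=P_{\delta^2/16}F$ and $s=t_{j+2}-t\in[3\delta^2/16,\delta^2]$. Then

$$v(t,x)=\int f(y)\varphi_s(x-y)\,dy,\qquad \delta v_x(t,x)=\int f(y)\,\delta\varphi_s'(x-y)\,dy.$$

The function $f$ is entire. For real $y$ and $y'$, it satisfies $|f(y+iy')|\le f(y)e^{8y'^2/\delta^2}$ and $f(y)\le Cv(t,x)e^{\beta|x-y|}$. On each horizontal line with $|y'|\le\delta\sqrt L$, both integrands therefore have $L^1$ norm at most $Ce^{12L}v(t,x)$.

The trapezoidal rule with step $\delta/(4\sqrt L)$ thus computes both integrals within $O(\varepsilon^3)v(t,x)$. By the Gaussian tail bound, this remains true after discarding the grid points farther than $4\delta\sqrt L$ from $I$. In each sum, the absolute values of the terms add up to at most $Cv(t,x)$, so the errors in the data contribute $O(\eta)v(t,x)$. The first sum has positive terms, and hence stays above $v(t,x)/2$. Dividing the second sum by $\delta$ times the first cancels the common factor and proves the claim. $\square$

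Lemma A.3 describes the final session.

**Lemma A.3.** *Let $T<1$ be a stopping time and $n\ge2$. With $2n$ questions at time $T$ and none afterwards, the robo-advisor can choose $\pi\in[\alpha,\beta]$ on $[T,1]$ so that*

$$\|\log(X_1/V_1)-\log(X_T/V_T)\|_4^2\le Cn^{-2}\|1-T\|_2.$$

*Proof.* Let $\delta=\sqrt{1-T}$ and $f(x)=\log F(B_T+x)-\log F(B_T)$. We build a piecewise linear $\hat f$, with $\hat f(0)=0$, on the knots $x_l=\delta l/(n-l)$, $0\le l<n$. Given $\hat f(x_l)$, ask whether

$$f(x_{l+1})>\hat f(x_l)+\tfrac12(\alpha+\beta)(x_{l+1}-x_l).$$

Use slope $\beta$ on $[x_l,x_{l+1}]$ if so, and slope $\alpha$ otherwise. Use slope $\alpha$ beyond the last knot, and proceed symmetrically for $x<0$.

The error at $x_{l+1}$ is at most the larger of the error at $x_l$ and $(\beta-\alpha)(x_{l+1}-x_l)/2$. The spacings increase in $l$ and are at most $2\delta(1+x_l/\delta)^2/n$. Beyond the last knot the error is at most $\beta|x|$, and $1+|x|/\delta\ge n$. Therefore

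$$|\hat f(x)-f(x)|\le C(\delta/n)(1+|x|/\delta)^2,\qquad x\in\mathbb R.$$

The robo-advisor replicates $X_1=X_Te^{\hat f(B_1-B_T)}/P_{\delta^2}e^{\hat f}(0)$. Its exposure is a weighted average of the slopes of $\hat f$, so it lies in $[\alpha,\beta]$. The same formula with $f$ in place of $\hat f$ gives $V_1/V_T$. Since $|f|,|\hat f|\le\beta|x|$, the logarithms of the two denominators differ by $O(\delta/n)$. The conditional fourth moment of the difference in the statement is thus at most $C\delta^4/n^4$. $\square$

## B Proofs of Results in Section 4

We set $a=2$ for scheduled protocols and $a=3/2$ for triggered protocols. Theorem 4.1 follows from the three bounds proved below.

### B.1 The upper bound

It suffices to treat $k\le cL$, with $c$ small. Indeed, extra sessions cannot hurt, and the asserted bound is $O(L^3)$ at $k=\lfloor cL\rfloor$. Put

$$\rho=(\varepsilon^{-1/2}L^{-a})^{1/k}>1,\qquad d=\lceil\log_2\rho\rceil+d_0,$$

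where the absolute integer $d_0$ is fixed below. For small $c$ we have $kd\le L$. We must show that $O(L^3+k\rho L^a)$ questions suffice.

All sessions take place at times $t_i$. Suppose that one of the first $k-1$ sessions takes place at $t_i$. For $0\le l<d$, put $r_l=5\sqrt L$ in the scheduled case and $r_l=d-l$ in the triggered case. Apply Lemma A.2 with $j=i+l$ to the interval $I_j$ with center $B_{t_i}$ and radius $\delta_ir_l+5\delta_j\sqrt L$.

For each $j$, the logarithms of the required values differ from one another by $O(L)$. Bisection therefore finds them, up to a common factor and with $\eta=\varepsilon^3$, using $O(L)$ questions each. The number of questions in the session is at most

$$C\sum_{l<d}(L^2+L^{3/2}2^lr_l)\le C(dL^2+\rho L^a).$$

The next session is at $t_{i+D}$. In the scheduled case $D=d$. In the triggered case

$$D=\min\{l\ge1:\ |B_{t_{i+l}}-B_{t_i}|\ge\delta_i(d-l)\}\le d.$$

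Until then, on $[t_j,t_{j+1})$, the robo-advisor uses the computed exposure, projected onto $[\alpha,\beta]$, if $B_t\in I_j$. Otherwise it uses exposure $\alpha$. By Gaussian tail bounds, the second case occurs at some time before $T_k$ with probability $O(L\varepsilon^{12})$. Since $\delta_j\ge2^{-L}\ge\varepsilon$, we obtain

$$\Big\|\int_0^{T_k}(\pi_t-\pi_t^*)^2dt\Big\|_2\le C\varepsilon^2.$$

In both cases $\mathbb Q(D=l\,|\,\mathcal F_{t_i})\le2e^{-(d-l)^2/2}$. Hence $\mathbb E[16^{-D}|\mathcal F_{t_i}]\le C16^{-d}\le\rho^{-4}$ for a suitable $d_0$. It follows that $\|1-T_k\|_2\le\rho^{-2(k-1)}$.

At the last session, apply Lemma A.3 with $n=\lceil C'\rho L^a\rceil$. By Lemma A.1(b),

$$\mathcal R\le C\big(\varepsilon^2+n^{-2}\rho^{-2(k-1)}\big)\le\varepsilon$$

when $C'$ is large. The total number of questions is $O(kdL^2+k\rho L^a)=O(L^3+k\rho L^a)$. $\square$

### B.2 A lower bound for any number of sessions

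Fix a protocol with $N$ questions and regret at most $\varepsilon$ for all clients. We show that $N\ge cL^3$.

**Step 1: Test clients.** Put $\bar\pi=(\alpha+\beta)/2$, $V_t^0=e^{\bar\pi B_t-\bar\pi^2t/2}$ and $d\mathbb Q^0=V_1^0d\mathbb Q$. Then $Y_t=B_t-\bar\pi t$ is a $\mathbb Q^0$-Brownian motion. In this subsection and the next we work under $\mathbb Q^0$.

Let $g\in C^1$ satisfy $|g|+|g'|\le c_0$, for a small constant $c_0\le1/4$. By (3.1), the payoff $V_1^0(1+g(Y_1)-P_1g(0))$ is optimal for some client. Write $Z=X/V^0-1$ and $Z^w=X^w/V^0-1$. Dividing the inequality in Lemma A.1(a) by $V^0$ gives

$$|Z_t-P_{1-t}g(Y_t)+P_1g(0)|\le\Xi_t^0, \tag{B.1}$$

where $\Xi^0$ is a $\mathbb Q^0$-supermartingale with initial mean at most $C\sqrt\varepsilon$.

**Step 2: Many clients share one wealth path.** Let $\varpi\in(0,1)$ be the harmonic measure at $0$ of the slit in the domain $\{|\operatorname{Im}z|<1\}\setminus[1,\infty)$. Set $b=\varepsilon^{\varpi/9}$ and $\kappa=L^{1/4}$. Fix a smooth $\psi\ge0$, supported in $[0,1]$, with integral one. Draw a test client

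$$g(x)=c_1b\sum_{n\in\mathbb Z}\theta_n\psi(x/b-n),$$

where $c_1$ is small and the $\theta_n$ are independent and uniform on $[-1,1]$.

A union bound over dyadic time intervals shows that, with probability $1-O(Le^{-\kappa^2/4})$,

$$Y_t-Y_1\le\kappa\sqrt{1-t}\qquad\text{for all }t\le1-\varepsilon. \tag{B.2}$$

By the maximal inequality, for each client we have $\sup_t\Xi^0_t\le\eta:=C\sqrt\varepsilon$ with probability at least $3/4$. There are $2^N$ answer strings. By Fubini's theorem, we can fix an outcome satisfying (B.2) and a string $w$ such that

$$\Theta=\Big\{\theta:\ \sup_{t\le1}|Z_t^w-P_{1-t}g(Y_t)+P_1g(0)|\le\eta\Big\}$$

has probability at least $2^{-N-1}$.

Let $h=2\pi^2/\log(1/b)$, where $\pi$ is the numerical constant, and put

$$n_0=\lfloor\log(1/b)/(4h)\rfloor\asymp L^2,\qquad y_n=b^{1/4}e^{-nh}\in[b^{1/2},b^{1/4}],\quad1\le n\le n_0.$$

The points $Y_1-y_n$ lie in distinct cells $[lb,(l+1)b)$, all to the left of $Y_1$. Take two elements of $\Theta$ that differ only in the coefficients of these cells, by amounts $e_1,\dots,e_{n_0}$. We will prove that

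$$\max_n|e_n|\le b^{1/2}. \tag{B.3}$$

Conditioning on the other coefficients then gives $2^{-N-1}\le b^{n_0/2}$, and hence $N\ge cL^3$.

**Step 3: From the Brownian path to a straight line.** Let $f$ be the difference of the two functions $g$. It is bounded by one and vanishes on $[Y_1,\infty)$. We have $|P_{1-t}f(Y_t)-P_1f(0)|\le2\eta$ for all $t$. Taking $t=1$ gives $|P_1f(0)|\le2\eta$, so $|P_{1-t}f(Y_t)|\le4\eta$ for all $t$.

Start an auxiliary Brownian motion at time $t$ from a point $x\ge Y_t$. Stop it when it meets the fixed continuous path $Y$, or at time one. If it never meets the path, it ends in the region where $f=0$. Optional stopping yields

$$|P_{1-t}f(x)|\le4\eta\qquad\text{for all }x\ge Y_t.$$

For $\tau\in[\varepsilon,1]$, consider the entire function $z\mapsto P_\tau f(Y_1+\kappa\sqrt\tau z)$. It is bounded by $e^{\kappa^2/2}$ on $|\operatorname{Im}z|\le1$. By (B.2), it is bounded by $4\eta$ on $[1,\infty)$. The two-constants theorem gives

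$$|P_\tau f(Y_1)|\le(4\eta)^\varpi e^{\kappa^2/2}\le b^3,\qquad\varepsilon\le\tau\le1. \tag{B.4}$$

**Step 4: Recovering the coefficients.** Put $u_n=e_n/y_n$, $K(y)=y\varphi_1(y)$ and $H(s)=\sum_nu_nK(y_ne^s)$. Write $|u|$ for the Euclidean norm. Since $|\varphi_\tau'(y)|\le C/y^2$,

$$P_{e^{-2s}}f(Y_1)=c_1b^2\big(H(s)+O(b^{1/2}\sqrt{n_0}\,|u|)\big).$$

Together with (B.4), this bounds $H$ on $[0,L/2]$. For $s<0$ use $K(y)\le y$, and for $s>L/2$ use $K(y)\le C/y$. We obtain

$$\|H\|_{L^2(\mathbb R)}\le C\sqrt L\,b+CL^{3/2}b^{1/4}|u|. \tag{B.5}$$

The Fourier transform of $s\mapsto K(e^s)$ is $2^{(i\xi-1)/2}\Gamma((1+i\xi)/2)/\sqrt{2\pi}$, whose squared modulus is $1/(4\cosh(\pi\xi/2))$. Apply Plancherel's theorem and keep only $|\xi|\le\pi/h$, where the functions $e^{i\xi nh}$ are orthogonal. This gives

$$\|H\|_{L^2(\mathbb R)}^2\ge\frac{|u|^2}{4h\cosh(\pi^2/(2h))}\ge b^{1/4}|u|^2.$$

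Comparison with (B.5) yields $|u|\le C\sqrt L\,b^{7/8}$. Since $|e_n|\le|u_n|$, this proves (B.3). $\square$

### B.3 A lower bound for $k$ sessions

We show that $N\ge ckL^{a(1-1/k)}\varepsilon^{-1/(2k)}$ when $k\le c_*L$, for a small constant $c_*$. For larger $k$, the expressions in Theorem 4.1 are $O(L^3)$, and Section B.2 applies.

**Step 1: Test clients at many scales.** Let $M\ge e^8$ be a large constant, fixed in Step 4. In this subsection only, put $\delta_j=M^{-j}$ and $t_j=1-\delta_j^2$. Take $\eta=C2^k\sqrt\varepsilon$ such that $\mathbb Q^0(\sup_t\Xi_t^0>\eta)\le2^{-k-1}$ in (B.1). Define

$$\Lambda=\lfloor\log(1/\eta)/\log M\rfloor,\qquad J=\Lambda-1,\qquad\ell_j=\Lambda-j,\qquad h_j=\delta_j/\sqrt{\ell_j}.$$

Choosing $c_*$ after $M$, we have $\Lambda\ge cL$ and $\Lambda\ge4k$. Also, $\eta\le\delta_jM^{-\ell_j}$ for $0\le j\le J$.

Take a nonzero smooth $\chi\ge0$ supported in $[2,3]$, and set

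$$\psi_s(x)=\int\chi(\xi)e^{s\xi^2/2}\cos\big(\xi(x-\tfrac12)\big)d\xi,\qquad s\in\mathbb R.$$

Since $3/2<\pi/2$, we can scale $\chi$ so that $\psi_0\ge1$ on $[0,1]$. We have $P_\tau\psi_s=\psi_{s-\tau}$, and two integrations by parts give

$$|\psi_s(x)|+|\psi_s'(x)|\le C(1+x^2)^{-1}\max(e^{5s},e^s).$$

With independent coefficients $\theta_{j,n}$, uniform on $[-1,1]$, let

$$g=\sum_{j=1}^Jg_j,\qquad g_j(x)=A_j\sum_{n\in\mathbb Z}\theta_{j,n}\psi_{\ell_j}(x/h_j-n),\qquad A_j=c_2\delta_je^{-6\ell_j}.$$

Then $|g_j|+|g_j'|\le Cc_2\sqrt{\ell_j}e^{-\ell_j}$. Hence $g$ defines a test client for a small $c_2$ that does not depend on $M$. Moreover,

$$P_{\delta_j^2}g_j(x)=A_j\sum_n\theta_{j,n}\psi_0(x/h_j-n). \tag{B.6}$$

For $j'>j\ge0$ we have $\ell_{j'}M^{2(j'-j)}\ge M\ell_j$, so $|P_{\delta_j^2}g_{j'}|\le C\delta_{j'}e^{-M\ell_j}$. Summing over $j'$, and using also the case $j=0$, we get

$$|P_1g(0)|+\sum_{j'>j}\sup_x|P_{\delta_j^2}g_{j'}(x)|\le C\delta_jM^{-\ell_j}, \tag{B.7}$$

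with $C$ independent of $M$.

**Step 2: Periods without interaction.** Let $S_i$ be the first session time strictly after $t_i$, or $1$ if there is none. Starting from $i_1=0$, define

$$j_m=\max\{j\le J:\ t_j\le S_{i_m}\},\qquad i_{m+1}=j_m+1,$$

and stop when $j_m=J$. Each step except the last uses a different session after time zero, so there are at most $k$ steps. Their lengths $d_m=j_m-i_m+1$ satisfy

$$\sum_md_m=\Lambda,\qquad\ell_{j_m}=1+\sum_{m'>m}d_{m'}. \tag{B.8}$$

Let $j^*(i)$ be the largest $j\le J$ with $\mathbb Q^0(S_i\ge t_j|\mathcal F_{t_i})\ge1/2$. Given the information at the start of step $m$, the event $j_m\le j^*(i_m)$ has probability at least $1/2$. It is decided by the start of the next step. Thus, for each client, the event

$$\mathcal E=\{j_m\le j^*(i_m)\text{ for all }m\}\cap\{\sup_t\Xi_t^0\le\eta\}$$

has probability at least $2^{-k-1}$.

**Step 3: What must be known at the start of such a period.** For $i<j$, let $I_n=[nh_j,(n+1)h_j)$, and define $\nu$ and $z_n$ by

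$$\nu(dx)=\mathbb Q^0(Y_{t_j}\in dx,\ S_i\ge t_j\,|\,\mathcal F_{t_i}),$$

$$\nu(I_n)z_n=\mathbb E^{\mathbb Q^0}\big[Z_{t_j}\mathbf 1\{Y_{t_j}\in I_n,\ S_i\ge t_j\}\,\big|\,\mathcal F_{t_i}\big].$$

On the $\mathcal F_{t_i}$-event that the answers so far agree with $w$, the time $S_i$ and the wealth up to $S_i$ are those prescribed for $w$. Consequently $\nu$, $z_n$, $j^*(i)$ and the steps $(i_m,j_m)$ depend on the client only through her answer string.

Write $\langle\cdot\rangle_n$ for the $\nu$-average over $I_n$. By (B.1) and the supermartingale property, on $\mathcal E$,

$$\sum_n\nu(I_n)\big|z_n-\langle P_{\delta_j^2}g\rangle_n+P_1g(0)\big|\le\eta. \tag{B.9}$$

Now work on $\mathcal E$, and take $(i,j)=(i_m,j_m)$ with $d_m\ge2$. The measure $\nu$ has mass at least $1/2$ and is dominated by $\mathcal N(Y_{t_i},\delta_i^2-\delta_j^2)$. Call a cell *heavy* if $\nu(I_n)\ge e^{-\ell_j}h_j/(48\delta_i)$.

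At least $1/4$ of mass lies within $2\delta_i$ of $Y_{t_i}$. This range meets at most $6\delta_i/h_j$ cells, so its nonheavy cells carry mass at most $1/8$. Every cell has mass at most $h_j/\delta_i$. Hence there are at least $\delta_i/(8h_j)$ heavy cells.

For a scheduled protocol, $S_i$ is $\mathcal F_{t_i}$-measurable, so $\nu$ is the whole Gaussian law. Every cell within $\delta_i\sqrt{\ell_j}$ of $Y_{t_i}$ is then heavy. In either case there are at least $\ell_j^{a-1}M^{j-i}/8$ heavy cells.

Fix an absolute integer $R$ such that $\sum_{l\ne0}\sup_{x\in[0,1]}|\psi_0(x+lR)|\le1/2$. Let $\mathcal H_m$ be the set of heavy indices in a most populated residue class modulo $R$. Then

$$|\mathcal H_m|\ge\ell_j^{a-1}M^{j-i}/(8R)\ge\delta_i/(8Rh_j).$$

Combining this with (B.7) and (B.9) gives, with $C$ independent of $M$,

$$\sum_{n\in\mathcal H_m}\big|z_n-\langle P_{\delta_j^2}(g_1+\dots+g_j)\rangle_n\big|\le C\delta_j(e/M)^{\ell_j}|\mathcal H_m|. \tag{B.10}$$

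**Step 4: Counting.** Fix the outcome and a string $w$. This fixes the steps, the sets $\mathcal H_m$, the averages and the numbers $z_n$. We bound the probability, over the random coefficients, that (B.10) holds.

Condition on all coefficients except $\theta_{j,n}$, $n\in\mathcal H_m$. By (B.6), the averages in (B.10) are affine in the remaining ones. The matrix of this affine map is $A_j$ times a matrix with diagonal entries at least one and absolute off-diagonal row sums at most $1/2$. By Gershgorin's theorem, its determinant has modulus at least $(A_j/2)^{|\mathcal H_m|}$.

An $\ell^1$ ball of radius $rn$ in $\mathbb R^n$ has volume at most $(2er)^n$. The conditional probability of (B.10) is therefore at most

$$\big(C(e^7/M)^{\ell_j}\big)^{|\mathcal H_m|}\le e^{-\ell_j|\mathcal H_m|},$$

once $M$ is fixed sufficiently large. The $m$-th condition involves only $g_1,\dots,g_{j_m}$, and the $j_m$ increase strictly, so these bounds multiply. Summing over the $2^N$ strings, integrating over outcomes, and comparing with the probability of $\mathcal E$ gives

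$$N+k+1\ge c\min\sum_{m:\,d_m\ge2}\ell_{j_m}^aM^{d_m}. \tag{B.11}$$

The minimum is over sequences of at most $k$ positive integers satisfying (B.8).

**Step 5: Optimizing the schedule.** Put $r=\Lambda/k\ge4$ and keep only the steps with $d_m\ge r/2$. Suppose there are $n=k/q$ of them, where $1\le q\le k$. By (B.8), their mean length is at least $r+(q-1)r/2$, and the product of their $\ell_{j_m}$ is at least

$$(n-1)!\,(r/2)^{n-1}\ge\big(\Lambda/(2eq)\big)^{n-1}.$$

By the inequality of arithmetic and geometric means, the sum in (B.11) is at least

$$\frac kq\Big(\frac{\Lambda}{2eq}\Big)^{a(1-q/k)}M^{r+(q-1)r/2}\ge ck\Lambda^{a(1-1/k)}M^r\cdot q^{-3}\big(M^{r/2}\Lambda^{-a/k}\big)^{q-1}.$$

Since $M\ge e^8$, we have $\Lambda^{a/k}\le M^{r/4}$. The factor after the dot is thus at least $q^{-3}e^{8(q-1)}\ge1$. Also, $M^r\ge(M\eta)^{-1/k}\ge c\varepsilon^{-1/(2k)}$. Hence

$$N+k+1\ge ckL^{a(1-1/k)}\varepsilon^{-1/(2k)}.$$

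The right side is at least $ckL^a$, so the term $k+1$ can be absorbed. This completes the proof of Theorem 4.1. $\square$

**Proof of Corollary 4.2.** Part (a) follows by inverting the cases $k=1$ and $k=\infty$. For (b), let $x=L/k\ge1$. The second term in Theorem 4.1, divided by $L^3$, equals

$$L^{a-2}x^{-1}\exp\big((\tfrac12-aL^{-1}\log L)x\big).$$

For $a=2$, this is bounded exactly when $x$ is bounded. For $a=3/2$, it is bounded when $x\le\log L$, and diverges when $x\ge(1+c)\log L$ for any fixed $c>0$. $\square$

## C Proofs of Results in Section 5

Constants in this appendix may depend on $k$. Lottery comparisons are exactly the tests of inequalities $\sum_lc_lU(x_l)\ge0$ with $\sum_lc_l=0$.

Normalize $U$ so that $c\le U'(1)\le C$, and put $h(z)=-\lambda^{-1}\log U'(e^z)$. Then $h'\in[1/\beta,1/\alpha]$, and $h(\log F(x))=x+x_*$ for a constant $x_*$ with $|x_*|\le C$. Integrating tail probabilities gives

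$$v(t,x)=u(1-t,x+x_*),\qquad u(\tau,y):=\int e^z\,\Phi\Big(\frac{y-h(z)}{\sqrt\tau}\Big)dz. \tag{C.1}$$

Here $\partial_y\log u\in[\alpha,\beta]$, and $x_*$ is determined by the budget equation $u(1,x_*)=1$.

Let $n=\varepsilon^{-1/(5(1-(3/5)^k))}$. For finite $k$, define $\Delta_1=1$ and $\Delta_{m+1}=\Delta_mn^{-(3/5)^{k-m}}$. Summing the geometric series shows that $\Delta_{k+1}=\sqrt\varepsilon$ and

$$\Delta_m/n\le\Delta_{m+1},\qquad(\Delta_m/n)^{5/2}\Delta_{m+1}^{-3/2}=\sqrt\varepsilon,\qquad1\le m\le k. \tag{C.2}$$

### C.1 The upper bound

We construct a scheduled protocol with $nL^{O(1)}$ questions and regret at most $\varepsilon^{1-o(1)}$. Running it with a slightly smaller $\varepsilon$ gives the upper bound in Theorem 5.1.

For finite $k$, round each $\Delta_m$ to a power of two. For $k=\infty$, take $\Delta_m=2^{1-m}$, stopping when $\Delta_{m+1}\le\sqrt\varepsilon$. In both cases, each left side in (C.2) is at most a constant times the corresponding right side. Sessions take place at $T_m=1-\Delta_m^2$. During the final period, of length $O(\varepsilon)$, the exposure is $\alpha$.

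If $|B|$ ever exceeds $5\sqrt L$, the robo-advisor stops asking and uses exposure $\alpha$. This has probability $O(\varepsilon^{12})$. Otherwise, all wealth levels, marginal utilities and values of $u$ used below lie between $e^{-C\sqrt L}$ and $e^{C\sqrt L}$.

Normalize $U(2)-U(1)=1$. Any zero-sum combination of utility values that is bounded by a power of $1/\varepsilon$ can be found within $\varepsilon^{10}$ by $O(L)$ comparisons with multiples of $U(2)-U(1)$. Using difference quotients, the same holds for values of $U'$. These errors are negligible in what follows.

**Step 1: Estimating $u$.** At session $m$, suppose we need $u(\tau,y)$ for $c\Delta_{m+1}\le\sqrt\tau\le\Delta_m$ and $|y-y_0|\le C\Delta_m\sqrt L$, where $y_0=O(\sqrt L)$ is known. Locate $h^{-1}(y_0)$ by bisection, and take a window around it of length $C'\Delta_m\sqrt L$. For large $C'$, replacing $\Phi$ in (C.1) by one to the left of the window and by zero to its right causes an error $O(\varepsilon^3)$.

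Divide the window into $O(n\sqrt L)$ cells of length $b=\Delta_m/n$. Elicit $q(z):=U'(e^z)$ at the left endpoint of each cell, and also at an independent uniform point of each cell. The endpoint values define a step function $\hat q$ with $|q/\hat q-1|\le Cb$.

With $\Psi(q)=\Phi((y+\lambda^{-1}\log q)/\sqrt\tau)$, write the integrand of (C.1) as

$$e^z\Psi(q)=e^z\Psi(\hat q)+e^z\Psi'(\hat q)(q-\hat q)+r(z).$$

The only unknown integral in the first two terms is $\int\Psi'(\hat q)e^zU'(e^z)dz$. Since $\hat q$ is a step function, this is a zero-sum combination of utility values, and costs $O(L)$ further questions. Since $b\le C\sqrt\tau$, Taylor's theorem gives

$$|r(z)|\le Ce^z(b^2/\tau)\,e^{-(y-h(z))^2/(4\tau)}.$$

Estimate $\int r$ by $b$ times the sum of its values at the random points. This estimate is unbiased. Its terms are independent, and their squared ranges sum to at most $e^{C\sqrt L}b^5\tau^{-3/2}$. By Hoeffding's inequality and (C.2), except with probability $\varepsilon^{10}$, we obtain $u(\tau,y)$ with relative error at most

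$$e^{C\sqrt L}b^{5/2}\tau^{-3/4}\le\eta:=e^{C''\sqrt L}\sqrt\varepsilon.$$

**Step 2: Investing.** At the first session, solve $u(1,x_*)=1$ by bisection, applying Step 1 with fresh random points at each of $O(L)$ iterations. This gives an estimate $\hat x_*$ with error $O(\eta)$.

At session $m$, apply Lemma A.2 for every $j$ with $\Delta_{m+1}<\delta_j\le\Delta_m$, on the interval of radius $5\Delta_m\sqrt L$ around $B_{T_m}$. This requires $O(L\Delta_m/\Delta_{m+1})=O(Ln)$ values of $v$. Obtain them from (C.1) and Step 1, with $\hat x_*$ in place of $x_*$, using one fresh set of random points for the whole session. Their relative errors are $O(\eta)$, and the session uses $O(nL^2)$ questions.

Use the resulting exposure, projected onto $[\alpha,\beta]$, and use $\alpha$ wherever it is undefined. Except with probability $O(\varepsilon^8)$, each of the $O(L)$ periods $[t_j,t_{j+1})$ contributes $O(\eta^2)$ to $\int(\pi-\pi^*)^2dt$. The final period contributes $O(\varepsilon)$. Lemma A.1(b) gives $\mathcal R\le CL\eta^2=\varepsilon^{1-o(1)}$. $\square$

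### C.2 The lower bound

Let $\zeta=\varepsilon^{\vartheta}$, where $\vartheta>0$ is fixed and arbitrarily small. Suppose that, along a sequence $\varepsilon\to0$, triggered protocols achieve regret $\varepsilon$ with $N\le n\zeta^2$ comparisons. We derive a contradiction.

**Step 1: Choice of scales.** For finite $k$, consider the $k$ triples

$$(\delta',\delta,b)=\big(\Delta_m,\ \Delta_{m+1},\ \Delta_m/(n\zeta)\big),\qquad1\le m\le k,$$

except that $\delta=\sqrt\varepsilon\,\zeta^{-4/3}$ when $m=k$. For $k=\infty$, consider the single triple $(\zeta,\zeta,1/n)$. By (C.2), or directly when $k=\infty$, each triple has $\delta\le\delta'$, and

$$\delta,\qquad b/\delta,\qquad Nb/\delta',\qquad\sqrt\varepsilon\,\delta^{3/2}b^{-5/2} \tag{C.3}$$

are all bounded by a fixed positive power of $\varepsilon$.

Associate with each triple the open interval $(s,t)=(1-\delta'^2,1-\delta^2)$. At least one of these intervals contains no session. For finite $k$ this holds because they are disjoint and at most $k-1$ sessions follow time zero. For $k=\infty$ the interval is empty.

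**Step 2: Gaussian test clients.** Fix a nonzero smooth $\psi$ supported in $[0,1]$ with integral zero. Let $\gamma_0=(\gamma_-+\gamma_+)/2$, and set

$$U'(e^z)=e^{-\gamma_0z}\Big(1+\sum_bg_b(z)\Big),\qquad g_b(z)=\frac bL\sum_{|l|\le C_0/b}\theta_{b,l}\,\psi(z/b-l).$$

There is one term $g_b$ for each triple, $C_0$ is a large constant, and the coefficients are independent standard Gaussians. The event $\mathcal G=\{\max|\theta_{b,l}|\le L^{2/3}\}$ has probability tending to one. On $\mathcal G$ we have $|g_b|\le b$, $g_b'=o(1)$ and $U\in\mathcal U$. Every answer is the sign of an affine function of the coefficients, and we use this rule to define the answers outside $\mathcal G$ as well.

By Lemma A.1(a), the event

$$\mathcal E=\mathcal G\cap\{\sup|B|\le1\}\cap\{\sup|X-V|\le L\sqrt\varepsilon\}$$

has probability bounded away from zero, under the product of $\mathbb Q$ and the Gaussian law. It suffices to show that, for each triple, the probability that $\mathcal E$ occurs with no session in $(s,t)$ tends to zero.

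Fix a triple. Condition on the coefficients of all other triples, assuming they satisfy the bound in $\mathcal G$, and write $\theta$ for the remaining Gaussian vector. Let $g^\circ$ be the sum of the other terms, and let $h^\circ$ be the function $h$ for $\theta=0$. Then

$$h=h^\circ-\lambda^{-1}\log\big(1+g_b/(1+g^\circ)\big).$$

All estimates below are uniform in the conditioned coefficients.

**Step 3: The budget constant is nearly deterministic.** For bounded $y$, the integral $u(1,y)$ equals its value at $\theta=0$ plus one term for each cell, depending only on that cell's coefficient. On $\mathcal G$, each term is $O(b^3)$. Indeed, its first-order part integrates $g_b$, which has mean zero on the cell, against a Lipschitz function, and the remainder integrates a function of size $O(b^2)$.

Given $\mathcal G$, these $O(1/b)$ terms are independent, so $u(1,y)$ has conditional variance $O(b^5)$. Let $\bar x$ solve $\mathbb E[u(1,\bar x)|\mathcal G]=1$. It is bounded, and Chebyshev's inequality gives $|x_*-\bar x|\le Lb^{5/2}$ with probability tending to one.

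**Step 4: Optimal wealth has a large quadratic part.** Put $y=B_t+\bar x$ and expand (C.1) to second order in $g_b$. Since $b=o(\delta)$, the third derivative of the integrand is bounded by $C\delta^{-3}e^{-(y-h^\circ(z))^2/(4\delta^2)}$. On $\mathcal E$, outside an event of vanishing probability, we therefore have

$$V_t=A(\theta)+\sum_lD_l\theta_l^2+O\big(b^3/\delta^2+Lb^{5/2}\big). \tag{C.4}$$

Here $A$ is an affine function whose coefficients do not depend on $\theta$, and

$$D_l=-\frac{b^2}{2\lambda^2L^2}\int e^z\varphi_{\delta^2}(y-h^\circ)\Big(\lambda+\frac{y-h^\circ}{\delta^2}\Big)\frac{\psi(z/b-l)^2}{(1+g^\circ)^2}\,dz.$$

In particular,

$$|D_l|\le C\frac{b^3}{L^2\delta^2}\,e^{-(y-h^\circ(lb))^2/(4\delta^2)}. \tag{C.5}$$

When $|B_t|\le1$ and $C_0$ is large, there are at least $c\delta/b$ cells on which $y-h^\circ\in[\delta,2\delta]$. On these, $|D_l|\ge cb^3/(L^2\delta^2)$. The Hilbert–Schmidt norm of $D=\operatorname{diag}(D_l)$ thus satisfies

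$$\|D\|\ge c\Sigma,\qquad\Sigma:=b^{5/2}\delta^{-3/2}L^{-2}.$$

By (C.3), both the error in (C.4) and $L\sqrt\varepsilon$ are $o(\Sigma)$.

**Step 5: The answers do not reveal this part.** Fix $\mathcal F_s$, and reveal the exact value of every affine function tested up to time $s$. Each question is determined by the earlier values. By successive Gaussian conditioning, $\theta$ remains Gaussian, and its covariance is an orthogonal projection $\Pi$ with $\operatorname{tr}(I-\Pi)\le N$.

The increment $B_t-B_s$ is independent of this information and has variance $\delta'^2-\delta^2$. Averaging the square of (C.5) over it gives $\mathbb ED_l^2\le C(\delta/\delta')b^6/(L^4\delta^4)$. Therefore

$$\mathbb E\|D(I-\Pi)\|^2=\mathbb E\sum_lD_l^2(1-\Pi_{ll})\le C(Nb/\delta')\Sigma^2=o(\Sigma^2).$$

Since $\|D-\Pi D\Pi\|\le2\|D(I-\Pi)\|$, we have $\|\Pi D\Pi\|\ge c\Sigma$ on $\{|B_t|\le1\}$, outside an event of vanishing probability.

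Let $w$ consist of the answers up to time $s$, padded with zeros. If there is no session in $(s,t)$, then $X_t=X_t^w$. Now condition on the revealed values and on $\mathcal F_1$. The number $X_t^w$ is then fixed, and

$$p(\theta)=A(\theta)+\sum_lD_l\theta_l^2-X_t^w$$

is a quadratic polynomial in a Gaussian vector, with variance at least $2\|\Pi D\Pi\|^2$. By (C.4), outside an event of vanishing probability, $\mathcal E$ can occur with no session in $(s,t)$ only if $|p(\theta)|=o(\Sigma)$. Gaussian anticoncentration shows that this has probability tending to zero.

This is the required contradiction. Hence $N^{\rm lot}(\varepsilon,k)>n\varepsilon^{2\vartheta}$ for all small $\varepsilon$, and letting $\vartheta\to0$ completes the proof of Theorem 5.1. $\square$
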